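\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\avg}{avg}

\title{Look Back and Track Nothing:\\ A Short Stationarity Proof for Scaled Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apte recently showed that a weight decay proportional to the square of the learning rate leaves the asymptotic stationarity guarantees of SGD and Muon intact. The proof for Muon follows the usual route for normalized momentum methods: one lemma bounds the loss of alignment by the tracking error of the momentum buffer, and a second controls that error by a recursion. We give a proof that needs neither lemma. The Muon direction is at least as well aligned with the buffer as the polar factor of an older gradient, and that polar factor is uncorrelated with all the noise drawn after it. Taking the expectation of this one comparison and applying the descent inequality gives the theorem. The argument does not need square-summable learning rates, and it lowers the noise floor from $2\sigma\sqrt{(1-\beta)r/B}$ to $\sigma\sqrt{(1-\beta)r/((1+\beta)B)}$. An example shows that the new floor is the best possible under the hypotheses of the theorem.
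\end{abstract}

\section{Introduction}

Decoupled weight decay \cite{loshchilov} shrinks the weights at each step by a fraction proportional to the learning rate. It therefore acts at the same order as the gradient update, and it can move the point to which training converges. Scaled weight decay \cite{defazio,apte} avoids this by including a second power of the learning rate,
\begin{equation}\label{eq:update}
    W_{t+1}=W_t-\eta_tU_t-q\,\eta_t^2W_t~.
\end{equation}
Here $q=\lambda/\eta_{\max}\ge0$ is the decay coefficient divided by the peak learning rate. The direction $U_t$ is a stochastic gradient for SGD and an orthogonalized momentum buffer for Muon \cite{jordan}.

The main theoretical result of Apte \cite[Theorems 3.1 and 3.3]{apte} is that both methods keep their stationarity guarantees for the unregularized loss. Most of the work lies in the Muon case. There the direction depends nonlinearly on the whole history of gradients, so unbiasedness cannot be applied to it directly. The standard remedy, which goes back to Cutkosky and Mehta \cite{cutkosky}, is to follow the distance between the buffer and the current gradient, and to charge the worst case for that distance at every step. This leads us to ask:

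\begin{center}
\textit{Can the guarantee be read off directly from the maximization that defines the Muon direction?}
\end{center}

It can, if the direction is tested against a competitor chosen a few steps earlier. Our contributions are as follows:

\begin{itemize}[leftmargin=*]
\item We prove the Muon theorem from the descent inequality and a single comparison, with no alignment lemma, no error recursion and no use of Young's inequality (Theorem~\ref{thm:muon}). The SGD theorem follows from the descent inequality in three lines (Theorem~\ref{thm:sgd}).

\item The shorter proof gives a stronger statement. The condition $\sum_t\eta_t^2<\infty$ is relaxed to $\eta_t\to0$, and the Muon noise floor drops by a factor of $2\sqrt{1+\beta}$, where $\beta$ is the momentum coefficient.

\item We show that this floor cannot be lowered for any momentum coefficient or matrix shape (Proposition~\ref{prop:sharp}). The proofs of the two theorems do not depend on this example.
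\end{itemize}

\section{Scaled Weight Decay for SGD and Muon}
\label{sec:setup}

We work in the setting of \cite{apte}. The objective $f:\mathbb{R}^{m\times n}\to\mathbb{R}$ is bounded below by $f_{\inf}$, and its gradient is $L$-Lipschitz in the Frobenius norm. Vector parameters are the case $n=1$. We write $r=\min(m,n)$ and $g_t=\nabla f(W_t)$. The optimizer observes
\begin{equation}\label{eq:oracle}
    G_t=g_t+\xi_t,\qquad \E[\xi_t\mid\F_t]=0~,
\end{equation}
where $(\F_t)$ is a filtration such that $W_0,\dots,W_t$ and $G_0,\dots,G_{t-1}$ are $\F_t$-measurable. The learning rates $\eta_t\ge0$ are deterministic, and our standing assumption is
\begin{equation}\label{eq:standing}
    \sup_t\E\|W_t\|_F^2<\infty,\qquad \eta_t\to0,\qquad S_T=\sum_{t=0}^{T-1}\eta_t\to\infty~.
\end{equation}
The first condition is the bounded-iterate hypothesis of \cite{apte}. The other two follow from the Robbins--Monro conditions $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$ \cite{robbins}, which are assumed there. The schedule need not be monotone.

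The guarantees concern the weighted average $\avg_T[a_t]=S_T^{-1}\sum_{t<T}\eta_ta_t$. Since $S_T\to\infty$, finitely many terms do not affect its limit points, so for any real sequence these lie between $\liminf_ta_t$ and $\limsup_ta_t$.

SGD with scaled weight decay is the iteration \eqref{eq:update} with
\begin{equation}\label{eq:sgd}
    U_t=G_t,\qquad \E[\|G_t\|_F^2\mid\F_t]\le\sigma^2+\rho\|g_t\|_F^2~,
\end{equation}
for constants $\sigma\ge0$ and $\rho\ge1$. Muon with scaled weight decay (Muon-SW), with momentum $\beta\in[0,1)$, batch size $B$ and $M_{-1}=0$, is the iteration \eqref{eq:update} with
\begin{equation}\label{eq:muon}
    M_t=\beta M_{t-1}+G_t,\qquad U_t=O_t=\polar(M_t),\qquad \E[\|\xi_t\|_F^2\mid\F_t]\le\frac{\sigma^2}{B}~.
\end{equation}
Here $\polar(X)=UV^\top$ for a compact singular value decomposition $X=U\Sigma V^\top$, and $\polar(0)=0$. The polar factor has operator norm at most $1$ and Frobenius norm at most $\sqrt r$. It attains the nuclear norm,
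\begin{equation}\label{eq:polar}
    \ip{X}{\polar(X)}=\max_{\|P\|_{\mathrm{op}}\le1}\ip{X}{P}=\|X\|_*~,
\end{equation}
where the inner product is the Frobenius one. In particular $\|X\|_*\le\sqrt r\,\|X\|_F$.

\section{Convergence Theory}
\label{sec:theory}

With fixed momentum and batch size, Muon is guaranteed to reach stationarity only up to a noise floor. We show that the worst-case value of this floor is exactly
\begin{equation}\label{eq:nu}
    \nu=\sigma\sqrt{\frac{(1-\beta)\,r}{(1+\beta)\,B}}~.
\end{equation}
We state the obstruction first, and then the positive results for SGD and Muon.

\subsection{The noise floor cannot be lowered}

\begin{proposition}\label{prop:sharp}
Fix $m,n,\beta,B,q$, a noise level $\sigma>0$, a Robbins--Monro schedule, and $0<a<\nu$. There are a nonnegative convex objective with Lipschitz gradient and a noise sequence satisfying \eqref{eq:oracle} and \eqref{eq:muon} such that Muon-SW started at $W_0=0$ satisfies \eqref{eq:standing} and has $\E\|\nabla f(W_t)\|_*\ge a$ for every $t$.
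\end{proposition}

Appendix~\ref{app:sharp} contains the construction. The noise accumulated in the buffer has a random sign and is always just large enough to outweigh the gradient. Orthogonalization then returns that sign, and the objective has no influence on the iterates.

\subsection{Stationarity for SGD}

\begin{theorem}\label{thm:sgd}
Under \eqref{eq:oracle}, \eqref{eq:standing} and \eqref{eq:sgd}, the iterates \eqref{eq:update} satisfy
\begin{equation*}
    \frac1{S_T}\sum_{t=0}^{T-1}\eta_t\,\E\|\nabla f(W_t)\|_F^2\to0
    \qquad\text{and}\qquad
    \liminf_{t\to\infty}\E\|\nabla f(W_t)\|_F^2=0~.
\end{equation*}
\end{theorem}

This contains \cite[Theorem 3.1]{apte} and is proved in Appendix~\ref{app:sgd}. Iterates that are bounded in mean square have gradients that are bounded in mean square. Hence every term of the descent inequality other than $\eta_t\E\ip{g_t}{U_t}$ and the change in loss is already of order $\eta_t^2$, and nothing has to be absorbed.

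\subsection{Stationarity for Muon}

\begin{theorem}\label{thm:muon}
Under \eqref{eq:oracle}, \eqref{eq:standing} and \eqref{eq:muon}, the iterates \eqref{eq:update} satisfy
\begin{equation*}
    \limsup_{T\to\infty}\frac1{S_T}\sum_{t=0}^{T-1}\eta_t\,\E\|\nabla f(W_t)\|_*\le\nu~.
\end{equation*}
\end{theorem}

Since $\nu\le2\sigma\sqrt{(1-\beta)r/B}$, this contains \cite[Theorem 3.3]{apte}. The full proof is in Appendix~\ref{app:muon}, and its mechanism is already visible when $\beta=0$. In that case $O_t$ is better aligned with $G_t$ than any competitor in the unit ball, including $P=\polar(g_t)$. This competitor is fixed before $\xi_t$ is drawn, so $\E\ip{\xi_t}{P}=0$ and
\begin{equation*}
    0\le\E\ip{g_t+\xi_t}{O_t-P}=\E\ip{g_t}{O_t}-\E\|g_t\|_*+\E\ip{\xi_t}{O_t}~.
\end{equation*}
The descent inequality controls the average of the first term, and the last term is at most $\sigma\sqrt{r/B}$. With momentum, the weights hardly move during the last $k$ steps once $\eta_t$ is small. The buffer is then essentially one larger mini-batch drawn at $W_{t-k}$, and the same line applies with $P=\polar(g_{t-k})$.

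The guarantee for convex objectives follows in the same way as in \cite[Theorem 3.4]{apte}, which is the case $\sigma=0$ below.

\begin{corollary}
In the setting of Theorem~\ref{thm:muon}, let $f$ be convex with a minimizer $W^\star$, and let $\|W_t\|_F\le\mathcal{B}$ almost surely for all $t$. Then the gaps $d_t=\E f(W_t)-f(W^\star)$ satisfy
\begin{equation*}
    0\le\liminf_{t\to\infty}d_t\le\limsup_{T\to\infty}\avg_T[d_t]\le(\mathcal{B}+\|W^\star\|_F)\,\nu~.
\end{equation*}
\end{corollary}

\begin{proof}
Convexity gives $0\le d_t\le\E\ip{g_t}{W_t-W^\star}\le(\mathcal{B}+\|W^\star\|_F)\,\E\|g_t\|_*$. Now apply Theorem~\ref{thm:muon}.
\end{proof}

\section{Related Work}
\label{sec:related}

The scaling rule is due to Defazio \cite{defazio}, and the theorems we reprove are due to Apte \cite{apte}, whose proof is the only earlier one we know for Muon-SW. It introduces the tracking error $E_t=(1-\beta)M_t-g_t$ and proves the pathwise alignment bound
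\begin{equation}\label{eq:old}
    \|g_t\|_*-\ip{g_t}{O_t}\le2\sqrt r\,\|E_t\|_F~.
\end{equation}
It then obtains a contraction for $\E\|E_t\|_F^2$ from Young's inequality with a tuned weight, treating $\beta=0$ separately, and feeds both results into the descent inequality. Analyses of Muon without scaled decay \cite{kovalev,shen,nagashima} also follow the tracking approach of \cite{cutkosky}. In its simplest form one unrolls $E_t$ into initialization, drift and noise terms, bounds each of them, and again applies an inequality like \eqref{eq:old}. For a constant learning rate, Shen et al.\ \cite{shen} obtain the noise term $2\nu$. Recent treatments of finite Newton--Schulz iterations \cite{wang,litan} likewise pair an alignment lemma with a tracking lemma. These papers give rates of convergence, which we do not pursue.

Our proof shares the descent inequality, the slow drift of the gradient and the orthogonality of the noise terms with this literature. It differs in using the zero mean of the noise inside the comparison itself, which removes the passage through $E_t$. This is also why the constant improves. The factor $2$ in \eqref{eq:old} is unavoidable pathwise, as the scalar example $g_t=1$, $M_t\uparrow0$ shows. Two older ideas lie behind our argument. For scalars and $\beta=0$ it is a close relative of the proof by Mallows \cite{mallows} that a mean and a median differ by at most one standard deviation. Stepping back to an earlier iterate to remove a correlation is a familiar device for Markovian noise \cite{duchi}, and D\'efossez et al.\ \cite{defossez} use it for momentum in Adam.

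It is known that fixed momentum can prevent convergence. Huang et al.\ \cite{huang} give smooth convex finite-sum examples. Tao et al.\ \cite{tao} use a two-state chain to obtain an obstruction of order $\sigma\sqrt{1-\beta}$ at a fixed learning rate. The noise in Proposition~\ref{prop:sharp} also comes from a two-state chain, and what the proposition adds is the exact constant in the present setting.

\section{Conclusion and Future Work}

The stationarity theorem for Muon-SW follows from the descent inequality and one comparison with the polar factor of an earlier gradient, and this comparison gives the optimal noise floor. Two questions remain. For $\beta>0$ our extremal noise is a martingale difference sequence whose law depends on the past. The hypotheses allow this, but the floor may be smaller for independent mini-batches. Also, like the theory in \cite{apte}, our results concern the exact polar factor. It would be useful to find the optimal floor for the Newton--Schulz approximation used in practice.

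\newpage
\appendix
\section*{\centering Technical Appendices}

Appendix~\ref{app:proofs} proves the two stationarity theorems using only Section~\ref{sec:setup}. Appendix~\ref{app:sharp} is independent of it and constructs the matching example.

\section{Proofs of the Stationarity Theorems}
\label{app:proofs}

For a random matrix or a scalar $X$, we write $X=\bigO(a)$ when $(\E\|X\|_F^2)^{1/2}\le Ca$. The constant $C$ may change from line to line, but it never depends on a time index or on the lag $k$ used below. By \eqref{eq:standing} and $\|g_t\|_F\le\|\nabla f(0)\|_F+L\|W_t\|_F$, both $W_t$ and $g_t$ are $\bigO(1)$.

\subsection{Descent and stationarity for SGD}
\label{app:sgd}

\begin{lemma}[descent]\label{lem:descent}
If \eqref{eq:standing} holds and $U_t=\bigO(1)$, then $W_{t+1}-W_t=\bigO(\eta_t)$ and
\begin{equation*}
    \limsup_{T\to\infty}\avg_T\bigl[\E\ip{g_t}{U_t}\bigr]\le0~.
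\end{equation*}
\end{lemma}

\begin{proof}
The step $\Delta_t=W_{t+1}-W_t$ equals $-\eta_tU_t+\bigO(\eta_t^2)$, which is $\bigO(\eta_t)$. Smoothness gives $f(W_{t+1})\le f(W_t)+\ip{g_t}{\Delta_t}+\frac L2\|\Delta_t\|_F^2$. All terms are integrable because $f$ has at most quadratic growth. Taking expectations and using Cauchy--Schwarz,
\begin{equation*}
    \eta_t\,\E\ip{g_t}{U_t}\le\E f(W_t)-\E f(W_{t+1})+C\eta_t^2~.
\end{equation*}
Summing over $t<T$ bounds the average by $(\E f(W_0)-f_{\inf})/S_T+C\avg_T[\eta_t]$, which tends to $0$.
\end{proof}

\begin{theorem}[restatement of Theorem~\ref{thm:sgd}]
Under \eqref{eq:oracle}, \eqref{eq:standing} and \eqref{eq:sgd}, we have $\avg_T[\E\|g_t\|_F^2]\to0$ and $\liminf_t\E\|g_t\|_F^2=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:sgd} we have $G_t=\bigO(1)$, and by \eqref{eq:oracle} we have $\E\ip{g_t}{G_t}=\E\|g_t\|_F^2\ge0$. Lemma~\ref{lem:descent} gives the first claim, which implies the second.
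\end{proof}

\subsection{Stationarity for Muon}
\label{app:muon}

\begin{theorem}[restatement of Theorem~\ref{thm:muon}]
Under \eqref{eq:oracle}, \eqref{eq:standing} and \eqref{eq:muon}, we have $\limsup_T\avg_T[\E\|g_t\|_*]\le\nu$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:descent} applies because $\|O_t\|_F\le\sqrt r$. For $1\le k\le t$, put $s=t-k$ and $\varepsilon=\beta^k+\eta_s+\dots+\eta_t$. Since the steps are $\bigO(\eta_i)$ and $\nabla f$ is Lipschitz, each of $g_s,\dots,g_t$ equals $g_s+\bigO(\varepsilon)$. The weights $w_j=(1-\beta)\beta^j$, $j\ge0$, sum to $1$, those with $j>k$ sum to at most $\varepsilon$, and every $G_i$ is $\bigO(1)$. Therefore
\begin{equation*}
    (1-\beta)M_t=\sum_{j=0}^{t}w_jG_{t-j}=g_s+N+\bigO(\varepsilon),
    \qquad N=\sum_{j=0}^{k}w_j\xi_{t-j}~.
\end{equation*}
By \eqref{eq:oracle}, $\E[N\mid\F_s]=0$ and the noise terms are orthogonal, so $\E\|N\|_F^2\le(\sigma^2/B)\sum_{j\ge0}w_j^2=\nu^2/r$.

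Now compare $O_t$ with $P=\polar(g_s)$. This matrix is $\F_s$-measurable, so $\E\ip{N}{P}=0$, and \eqref{eq:polar} gives
\begin{equation*}
    0\le\E\ip{(1-\beta)M_t}{O_t-P}
    =\E\ip{g_s}{O_t}-\E\|g_s\|_*+\E\ip{N}{O_t}+\bigO(\varepsilon)~.
\end{equation*}
Cauchy--Schwarz bounds $\E\ip{N}{O_t}$ by $\nu$, and replacing $g_s$ by $g_t$ costs $\bigO(\varepsilon)$. Hence
\begin{equation*}
    \E\|g_t\|_*-\E\ip{g_t}{O_t}\le\nu+C\,(\beta^k+\eta_{t-k}+\dots+\eta_t)~.
\end{equation*}
Letting $t\to\infty$ and then $k\to\infty$ shows that the left side, which does not involve $k$, has limit superior at most $\nu$. The same is then true of its weighted average, and Lemma~\ref{lem:descent} completes the proof.
\end{proof}

\section{Optimality of the Noise Floor}
\label{app:sharp}

\begin{proposition}[restatement of Proposition~\ref{prop:sharp}]
Given $m,n,\beta,B,q$, $\sigma>0$, a Robbins--Monro schedule and $0<a<\nu$, there are a smooth convex $f\ge0$ and noise satisfying \eqref{eq:oracle} and \eqref{eq:muon} for which Muon-SW from $W_0=0$ satisfies \eqref{eq:standing} and $\inf_t\E\|g_t\|_*\ge a$.
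\end{proposition}

\begin{proof}
Let $J$ be the $m\times n$ matrix with ones on its main diagonal and zeros elsewhere, so that $\|J\|_F^2=\|J\|_*=r$. Put $b=\nu/r$ and choose $c$ with $a/r<c<b$. Let $h$ be the Huber function, defined by $h(0)=0$ and $h'(x)=\max(-1,\min(1,x))$. For a constant $R>1$ to be chosen later, take
\begin{equation*}
    f(W)=c\,h\bigl(\ip{W}{J}-R\bigr)~.
\end{equation*}
This function is nonnegative and convex, with a $cr$-Lipschitz gradient. Each of its gradients is a multiple of $J$ with coefficient in $[-c,c]$.

Let $u_0,u_1,\dots$ be independent signs with mean $\beta$, and let $\F_t$ be generated by $u_0,\dots,u_{t-1}$. Define
\begin{equation*}
    z_{-1}=1,\qquad z_t=u_tz_{t-1},\qquad \xi_t=\frac{b}{1-\beta}\,(z_t-\beta z_{t-1})\,J~.
\end{equation*}
Given $\F_t$, the variable $z_t-\beta z_{t-1}=(u_t-\beta)z_{t-1}$ has mean $0$ and variance $1-\beta^2$. Thus \eqref{eq:oracle} holds and $\E[\|\xi_t\|_F^2\mid\F_t]=rb^2(1+\beta)/(1-\beta)=\sigma^2/B$.

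In the buffer the noise telescopes, $\sum_{j=0}^t(1-\beta)\beta^j\xi_{t-j}=b\,(z_t-\beta^{t+1})J$. Adding the gradients gives
\begin{equation*}
    (1-\beta)M_t=(bz_t+\theta_t)\,J,\qquad |\theta_t|\le b\,\beta^{t+1}+c\,(1-\beta^{t+1})<b~.
\end{equation*}
Hence $O_t=z_tJ$ for every $t$, whatever the value of $R$.

It follows that $W_t=-\sum_{i<t}p_{it}\,\eta_iz_iJ$, where $p_{it}=\prod_{i<l<t}(1-q\eta_l^2)$ has absolute value at most $K=\exp(q\sum_l\eta_l^2)$. Using $\E[z_iz_j]=\beta^{|i-j|}$ and $2\eta_i\eta_j\le\eta_i^2+\eta_j^2$,
\begin{equation*}
    \E\|W_t\|_F^2\le rK^2\sum_{i,j}\eta_i\eta_j\,\beta^{|i-j|}\le rK^2\,\frac{1+\beta}{1-\beta}\sum_i\eta_i^2=:D<\infty~.
\end{equation*}
This proves \eqref{eq:standing}, with $D$ independent of $R$. Finally, $\|g_t\|_*=cr$ whenever $\ip{W_t}{J}\le R-1$. Since $\E\ip{W_t}{J}^2\le rD$, Markov's inequality gives
\begin{equation*}
    \E\|g_t\|_*\ge cr\Bigl(1-\frac{rD}{(R-1)^2}\Bigr)\qquad\text{for every }t~.
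\end{equation*}
As $cr>a$, the right side exceeds $a$ once $R$ is large enough.
\end{proof}

\end{document}
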